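\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bc}{\mathbf c}
\newcommand{\bee}{\mathbf e}\newcommand{\bp}{\mathbf p}\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bE}{\mathbf E}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\bZ}{\mathbf Z}
\newcommand{\bbstar}{\mathbf b^\star}
\newcommand{\cA}{\mathcal A}\newcommand{\cH}{\mathcal H}\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}\newcommand{\cM}{\mathcal M}\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}\newcommand{\cQ}{\mathcal Q}\newcommand{\cR}{\mathcal R}
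\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\R}{\mathbb R}\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}\newcommand{\zer}{\mathsf{zer}}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}\DeclareMathOperator*{\Argmin}{Arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\title{On the acceleration of the non-symmetric metric resolvent:\\ fractional momentum, optimal rates and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a solvable monotone inclusion can be solved from $N$ evaluations of the metric resolvent $(\cA+\cQ)^{-1}\cQ$, when $\cQ$ is positive definite but not symmetric. If the numerical range of $\cQ$ lies in a sector of half-angle $\theta<\pi/2$, the optimal dimension-free rate is $N^{-(1-2\theta/\pi)}$ for the fixed-point residual, and $N^{-(2-2\theta/\pi)}$ for the objective value in convex minimization. Both rates are attained by combining past residuals with scalar weights, which come from a fractional integral and depend only on $N$ and $\theta$. No deterministic method that accesses the problem only through the resolvent has a better rate. We then find the best rates obtainable by scalar extrapolation of two classical sweeps, on convex problems with $m\ge3$ blocks and solvable subproblems. For block Gauss--Seidel with least-squares coupling, the objective rate is $N^{-1-2/m}$. For the direct extension of ADMM, which may diverge when simply iterated, the rate of the KKT residual is $N^{-1/2-1/m}$ up to a logarithmic factor, provided that a KKT point exists.
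\end{abstract}

\section{Introduction}

\subsection{Metric resolvent and acceleration}
Let $\cA$ be a maximally monotone operator on a finite-dimensional real Hilbert space $\cH$. Many splitting algorithms for the inclusion $\mathbf 0\in\cA\bbstar$ are built from the metric resolvent and its residual,
\begin{equation}\label{t}
\cT:=(\cA+\cQ)^{-1}\cQ,\qquad \cR:=\cI-\cT .
\end{equation}
Xue \cite{xue} studies these operators without assuming that $\cQ$ is symmetric. This generality matters, because updating blocks of variables one after another produces a triangular $\cQ$. The convergence theorems of \cite{xue} nevertheless rest on symmetry. Either $\cQ$ is symmetric, or each step is followed by a correction matrix $\cM$ that makes $\cQ\cM^{-1}$ symmetric. That paper closes by raising the question of acceleration for the metric resolvent.

For a symmetric positive definite $\cQ$, a change of inner product gives the answer. The optimal rates are $1/N^2$ for the objective value \cite{guler,ny} and $1/N$ for the residual \cite{kim,lieder,parkryu}. Without symmetry, $\cT$ need not be nonexpansive in any norm, and its Krasnosel'skii--Mann iteration may diverge for every positive relaxation parameter (Remark \ref{r_div}). It is then unclear whether evaluations of $\cT$ alone suffice to solve a nonlinear problem at all. We show that they do, and we compute the exact loss of rate that the asymmetry causes.

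\subsection{Contributions}
Our algorithms are \emph{extrapolation methods}: they only form scalar combinations of previous iterates and residuals (Definition \ref{d_ext}). For the problem classes in the table below, we prove matching upper and lower bounds, up to a logarithmic factor in the last row. In the first two rows, $\cQ$ is positive definite and its numerical range lies in the sector $|\arg\zeta|\le\theta<\pi/2$. In the last two, the problem is convex with $m\ge3$ blocks and solvable subproblems. A solution (for ADMM, a KKT point) is assumed to exist.

\begin{center}\small
\begin{tabular}{lllll}
\hline
map & error & upper bound & lower bound & Theorems\\ \hline
$\cT$, with $\cA=\partial h$ & objective & $N^{-(2-2\theta/\pi)}$ & $N^{-(2-2\theta/\pi)}$ & \ref{t_obj}, \ref{t_low}\\
$\cT$, with $\cA$ max.\ monotone & residual & $N^{-(1-2\theta/\pi)}$ & $N^{-(1-2\theta/\pi)}$ & \ref{t_res}, \ref{t_low}\\
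Gauss--Seidel sweep for \eqref{ls} & objective & $N^{-1-2/m}$ & $N^{-1-2/m}$ & \ref{t_gs}\\
direct ADMM sweep for \eqref{lc} & KKT residual & $(N/\ln N)^{-1/2-1/m}$ & $N^{-1/2-1/m}$ & \ref{t_admm}\\ \hline
\end{tabular}
\end{center}

The schemes need the budget $N$, and $\theta$ or $m$, in advance. The constants do not depend on the dimension, and the dimension of the worst-case instances grows with $N$. The first two lower bounds hold for every deterministic method that sees the problem only through $\cT$. The last two hold for every extrapolation method, including adaptive ones such as Anderson acceleration with unlimited memory. Methods that also apply a matrix correction are outside these classes and can be faster (Remark \ref{r_corr}).

The idea behind the upper bounds is as follows. Classical proofs sum the past residuals and use symmetry to complete a square. In the frequency domain, summation shifts the phase by up to $\pi/2$. A non-symmetric metric adds up to $\theta$, and positivity is lost. A fractional sum of order $1-2\theta/\pi$ shifts the phase by at most $\pi/2-\theta$, which restores it. A damping factor $1-1/N$ then supplies the coercivity needed at this critical order.

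\subsection{Related work}
\paragraph{Relation with \cite{xue,latafat,bui}} These works allow non-symmetric kernels, but follow the resolvent with a correction or projection that uses the kernel explicitly. Our schemes never apply $\cQ$. In \cite{apidopoulos}, time-dependent and asymptotically antisymmetric preconditioners are designed to speed up primal-dual dynamics. Here the metric is fixed and given.

\paragraph{Relation with \cite{guler,kim,lieder,parkryu,jia}} These results correspond to $\theta=0$. In particular, the recent minimax analysis of Anderson acceleration in \cite{jia} concerns the ordinary resolvent. We borrow the Nesterov-type coupling used by G\"uler \cite{guler} in Section \ref{s_obj}, and the recursive regularization of \cite{allenzhu,chenluo} in Section \ref{s_res}.

\paragraph{Relation with \cite{szego,eiermann,nevanlinna}} For \emph{linear} iterations, acceleration is a classical problem of polynomial approximation. The dependence of sublinear rates on the opening of a spectral sector goes back to Szeg\H{o}'s inequality \cite{szego}; see also \cite[Chapter 4]{nevanlinna}. Our lower bounds use this mechanism. The new point is that the exponents of the linear theory are attained globally on nonlinear and nonsmooth problems.

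\paragraph{Relation with \cite{chambolle,lisuntoh,bertrand,kamri}} Chambolle and Pock \cite{chambolle} accelerate two-block Gauss--Seidel to $\cO(1/N^2)$, and we use their elimination of the first block. With more blocks, acceleration is known for symmetrized sweeps \cite{chambolle,lisuntoh}. Anderson acceleration of the unmodified sweep is analyzed in \cite{bertrand} through its linear behaviour. Numerical evidence that standard acceleration degrades under the cyclic order is given in \cite{kamri}.

\paragraph{Relation with \cite{chyy,hetaoyuan,sunyuan}} The direct extension of ADMM can diverge for three blocks \cite{chyy}. Known remedies for general convex problems change the sweep or append a correction, such as Gaussian back substitution \cite{hetaoyuan}. Accelerated two-block ADMM is treated in \cite{kim,sunyuan}. To our knowledge, Theorem \ref{t_admm} is the first guarantee on general convex problems that uses only scalar combinations of unmodified sweeps. For every $m$, its exponent exceeds the value $1/2$ proved for the corrected iterations in \cite[Theorem 5.3]{xue}.

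\paragraph{Relation with \cite{lubich,matignon,zamesfalb,boczar}} Our weights are those of discrete fractional calculus \cite{lubich}, and it is well known that lowering the order enlarges the stability sector of a linear fractional system \cite{matignon}. The proof for ADMM uses a Zames--Falb multiplier \cite{zamesfalb} with exponential weights, as in \cite{boczar}.

\subsection{Notations}
We write $\cQ\in\cM^{++}$ if the symmetric part $\cP:=(\cQ+\cQ^\top)/2$ is positive definite, and then $\|\ba\|_\cQ^2:=\ip{\cP\ba}{\ba}$. Inner products and matrices are extended to complex vectors, with $\ip{\cdot}{\cdot}$ linear in its first argument. The \emph{angle} of $\cQ$ is
\[
\theta(\cQ):=\max\big\{|\arg\ip{\cQ\ba}{\ba}| : \ba\ne\mathbf 0\text{ complex}\big\}\in[0,\pi/2[ .
\]
It vanishes exactly when $\cQ$ is symmetric. Throughout, we assume
\[
\cQ\in\cM^{++},\qquad \theta(\cQ)\le\theta<\pi/2,\qquad \delta:=1-2\theta/\pi\in\ ]0,1].
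\]
For $\alpha\in\ ]0,1]$, the weights $\omega^{(\alpha)}_j\in\ ]0,1]$ are defined by $(1-z)^{-\alpha}=\sum_{j\ge0}\omega_j^{(\alpha)}z^j$. Thus $\omega_0^{(\alpha)}=1$ and $\omega_j^{(\alpha)}=\frac{j-1+\alpha}{j}\,\omega_{j-1}^{(\alpha)}$. Complex powers are principal. For a sequence $\{\bu^k\}$ we set $\hat\bu(z):=\sum_k\bu^kz^k$, and $\oint$ denotes the mean over $|z|=1$. Finally, $\Sigma_\psi:=\{\zeta\ne0:|\arg\zeta|\le\psi\}$.

\begin{definition}\label{d_ext}
An \emph{extrapolation method} for a map $\cT=\cI-\cR$, with starting point $\bb^0$ and budget $N$, evaluates $\cT$ at points $\by^k\in\bb^0+\spn\{\cR\by^1,\dots,\cR\by^{k-1}\}$, $1\le k\le N$. It returns a point of $\bb^0+\spn\{\cR\by^1,\dots,\cR\by^N\}$. The real coefficients may be chosen in any way.
\end{definition}

\section{The non-symmetric metric resolvent}

\subsection{Basic properties}
\begin{lemma}[Sector estimates]\label{l_sec} The following hold.

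{\rm(i)} $|\ip{\cQ\ba}{\bb}|\le\|\ba\|_\cQ\|\bb\|_\cQ/\cos\theta$ for all $\ba,\bb$.

{\rm(ii)} If $t\in[0,1]$ and $|\arg\zeta|\le(1-t)\delta\pi/2$, then $\re\big(\zeta\ip{\cQ\ba}{\ba}\big)\ge t|\zeta|\,\|\ba\|_\cQ^2$ for all complex $\ba$.

{\rm(iii)} $\cT$ is single-valued on $\cH$, $\cQ\cR\by\in\cA\cT\by$, and $\|\cR\by-\cR\by'\|_\cQ\le\|\by-\by'\|_\cQ/\cos\theta$.
\end{lemma}
\begin{proof}
(i) Write $\cP^{-1/2}\cQ\cP^{-1/2}=\cI+\cW$. The matrix $\cW$ is skew-symmetric, hence normal, so $\|\cW\|=\tan\theta(\cQ)$. Thus $\|\cI+\cW\|\le1/\cos\theta$.

(ii) The number $\ip{\cQ\ba}{\ba}$ has real part $\|\ba\|_\cQ^2$ and imaginary part at most $\tan\theta\,\|\ba\|_\cQ^2$ in modulus. So the left side is at least $|\zeta|\,\|\ba\|_\cQ^2$ times
\[
\frac{\cos(\theta+|\arg\zeta|)}{\cos\theta}\ge\frac{\sin(t\delta\pi/2)}{\sin(\delta\pi/2)}\ge t ,
\]
where we used $\theta=(1-\delta)\pi/2$ and the concavity of the sine.

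(iii) The operator $\cA+\cQ$ is maximally monotone and strongly monotone, which gives the first two claims. Monotonicity of $\cA$ then yields
\begin{equation}\label{coco}
\|\cR\by-\cR\by'\|_\cQ^2\le\ip{\cQ(\cR\by-\cR\by')}{\by-\by'},
\end{equation}
as in \cite[Lemma 2.2]{xue}. Now apply (i).
\end{proof}

\subsection{A fractional summation inequality}
For a budget $N$, define
\begin{equation}\label{weights}
c_0:=1,\qquad c_j:=\omega_j^{(\delta)}\,(1-1/N)^j\quad(j\ge1).
\end{equation}
The next lemma replaces the three-point identity of the symmetric theory.

\begin{lemma}[Fractional summation]\label{l_key}
Let $\bb^0,\bu^1,\dots,\bu^N\in\cH$ be arbitrary, and let $\bz^k:=\bb^0-\sum_{j=1}^kc_{k-j}\bu^j$. Then
\[
\sum_{k=1}^N\ip{\cQ\bu^k}{\bz^k-\bb}\le\frac{3\pi}{8\cos^2\theta}\,N^{1-\delta}\,\|\bb^0-\bb\|_\cQ^2,\qquad\forall\bb\in\cH .
\]
\end{lemma}
\begin{proof}
Put $r=1-1/N$ and $\bu^k=\mathbf0$ for $k>N$. The generating function of $\{c_j\}$ is $K(z)=(1-rz)^{-\delta}$. By Parseval's identity,
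\[
\Phi:=\sum_{k=1}^N\sum_{j=1}^kc_{k-j}\ip{\cQ\bu^k}{\bu^j}=\oint\re\big(\overline K\,\ip{\cQ\hat\bu}{\hat\bu}\big).
\]
For $|z|=1$, let $\chi=|\arg(1-rz)|<\pi/2$. Then $|\arg K|=(1-t)\delta\pi/2$ with
\[
t=1-\frac{2\chi}{\pi}\ge\frac2\pi\cos\chi\ge\frac2\pi\,\frac{1-r}{|1-rz|}.
\]
Since $|1-rz|\ge1-r$ and $\delta\le1$, this gives $t|K|\ge\frac2\pi(1-r)^{2-\delta}|1-rz|^{-2}$. Lemma \ref{l_sec}--(ii) and Parseval's identity now yield
\[
\Phi\ge\frac2\pi N^{\delta-2}\sum_{k\ge1}\|\bU^k\|_\cQ^2,\qquad\text{where }\ \bU^k:=\sum_{j\le k}r^{k-j}\bu^j .
\]
Let $\bs=\sum_k\bu^k$. We have $\bs=\bU^N+(1-r)\sum_{k<N}\bU^k$ and $\sum_{k\ge N}\|\bU^k\|_\cQ^2=\|\bU^N\|_\cQ^2/(1-r^2)$. By the Cauchy--Schwarz inequality,
\[
\|\bs\|_\cQ^2\le\big(1-r^2+(N-1)(1-r)^2\big)\sum_{k\ge1}\|\bU^k\|_\cQ^2\le\frac3N\sum_{k\ge1}\|\bU^k\|_\cQ^2 .
\]
The sum in the statement equals $\ip{\cQ\bs}{\bb^0-\bb}-\Phi$. It is therefore at most
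\[
\frac{\|\bs\|_\cQ\|\bb^0-\bb\|_\cQ}{\cos\theta}-\frac{2}{3\pi}N^{\delta-1}\|\bs\|_\cQ^2 .
\]
Maximizing over $\|\bs\|_\cQ$ completes the proof.
\end{proof}

\section{Acceleration in terms of objective value}\label{s_obj}

\subsection{Scheme}
Let $h:\cH\to\ ]-\infty,+\infty]$ be proper. We consider any map $\cT=\cI-\cR$ which satisfies, for some $\kappa>0$,
\begin{equation}\label{H}
h(\bb)\ge h(\cT\by)+\ip{\cQ\cR\by}{\bb-\by}+\kappa\|\cR\by\|_\cQ^2,\qquad\forall\bb,\by\in\cH .
\end{equation}
If $h$ is convex and lower semi-continuous, the metric resolvent of $\cA=\partial h$ satisfies \eqref{H} with $\kappa=1$. Indeed, \eqref{H} then says that $\cQ\cR\by\in\partial h(\cT\by)$. With the weights \eqref{weights}, the scheme is, for $k=1,\dots,N$:
\begin{equation}\label{s1}
\left\lfloor\begin{array}{lll}
\by^k&:=&\dfrac{k-1}{k+1}\,\bb^{k-1}+\dfrac{2}{k+1}\Big(\bb^0-\dfrac\kappa2\displaystyle\sum_{j=1}^{k-1}j\,c_{k-j}\bv^j\Big)\\[3mm]
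\bb^k&:=&\cT\by^k,\qquad\bv^k:=\by^k-\bb^k .
\end{array}\right.
\end{equation}

\subsection{Convergence analysis}
\begin{theorem}[Rate of objective value]\label{t_obj}
Under \eqref{H}, the extrapolation method \eqref{s1} satisfies
\[
h(\bb^N)-h(\bb)\le\frac{3\pi}{2\kappa\cos^2\theta}\cdot\frac{\|\bb^0-\bb\|_\cQ^2}{N^{2-2\theta/\pi}}
\]
for every $\bb$ with $h(\bb)<+\infty$.
\end{theorem}
\begin{proof}
Put $t_k=k(k+1)/2$ and $\bu^k=\frac\kappa2k\bv^k$, and define $\bz^k$ as in Lemma \ref{l_key}. The first line of \eqref{s1} reads $t_k\by^k=t_{k-1}\bb^{k-1}+k(\bz^k+\bu^k)$. Apply \eqref{H} at $\by^k$ to the point $\bb$ with weight $k$, and, if $k\ge2$, to $\bb^{k-1}$ with weight $t_{k-1}$. With the convention $t_0h(\bb^0)=0$, we obtain
\begin{align*}
t_kh(\bb^k)-t_{k-1}h(\bb^{k-1})-kh(\bb)
&\le k\ip{\cQ\bv^k}{\bz^k+\bu^k-\bb}-\kappa t_k\|\bv^k\|_\cQ^2\\
&\le\frac2\kappa\ip{\cQ\bu^k}{\bz^k-\bb}\qquad\text{since }k^2/2\le t_k .
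\end{align*}
Sum over $k$, apply Lemma \ref{l_key}, and divide by $t_N\ge N^2/2$.
\end{proof}

\section{Acceleration in terms of residual}\label{s_res}
In this section, $\cA$ is any maximally monotone operator and $\cT$ is given by \eqref{t}.

\subsection{The case of strongly monotone $\cA$}
With the weights \eqref{weights}, consider
\begin{equation}\label{s2}
\by^k:=\bb^0-\sum_{j=1}^{k-1}c_{k-j}\cR\by^j\quad(1\le k\le N),\qquad
\mathsf F_N(\cT,\bb^0):=\frac1N\sum_{k=1}^N\cT\by^k .
\end{equation}

\begin{proposition}[Contraction]\label{p_str}
Let $\mu>0$, and suppose that $\ip{\bs-\bs'}{\bb-\bb'}\ge\mu\|\bb-\bb'\|_\cQ^2$ whenever $\bs\in\cA\bb$ and $\bs'\in\cA\bb'$. Then the unique zero $\bp$ of $\cA$ satisfies
\[
\|\mathsf F_N(\cT,\bb^0)-\bp\|_\cQ^2\le\frac{3\pi}{8\mu N^\delta\cos^2\theta}\,\|\bb^0-\bp\|_\cQ^2 .
\]
\end{proposition}
\begin{proof}
Take $\bu^k=\cR\by^k$ in Lemma \ref{l_key}. Then $\bz^k=\cT\by^k$ and $\cQ\bu^k\in\cA\bz^k$, so $\ip{\cQ\bu^k}{\bz^k-\bp}\ge\mu\|\bz^k-\bp\|_\cQ^2$. Sum over $k$ and use the convexity of $\|\cdot\|_\cQ^2$.
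\end{proof}

\subsection{Scheme for general $\cA$}
Let $J$ be the largest positive integer such that
\begin{equation}\label{J}
4\big(6\pi\,2^J/\cos^4\theta\big)^{1/\delta}\le N ,
\end{equation}
and let $J=0$ if there is none. For $1\le s\le J$, set
\[
\varepsilon_s:=2^{s-1-J},\qquad\tau_s:=\sum_{i\le s}\varepsilon_i<1,\qquad n_s:=\Big\lceil\Big(\frac{6\pi}{\varepsilon_s\cos^4\theta}\Big)^{1/\delta}\Big\rceil .
\]
Starting from $\ba^1:=\bb^0$, compute for $s=1,\dots,J$:
\begin{equation}\label{s3}
\left\lfloor\begin{array}{lll}
\cT_s\by&:=&\cT\big((1-\tau_s)\by+\sum_{i\le s}\varepsilon_i\ba^i\big)\\[1mm]
\ba^{s+1}&:=&\mathsf F_{n_s}(\cT_s,\ba^s),
\end{array}\right.
\end{equation}
and return $\ba^{J+1}$. This is an extrapolation method for $\cT$, and its coefficients depend only on $N$ and $\theta$.

\subsection{Convergence analysis}
\begin{theorem}[Rate of residual]\label{t_res}
Let $\bbstar\in\zer\cA$. The scheme \eqref{s3} evaluates $\cT$ at most $N$ times, and
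\[
\|\cR\ba^{J+1}\|_\cQ\le\frac{384\pi}{\cos^6\theta}\cdot\frac{\|\bb^0-\bbstar\|_\cQ}{N^{1-2\theta/\pi}} .
\]
\end{theorem}
\begin{proof}
Rounding up at most doubles each term of a geometric series with ratio $2^{-1/\delta}\le1/2$. Hence $\sum_sn_s\le N$ by \eqref{J}. Since \eqref{J} fails for $J+1$, we have $2^{-J}\le48\pi N^{-\delta}/\cos^4\theta$. With $D=\|\bb^0-\bbstar\|_\cQ$, it remains to show
\begin{equation}\label{goal}
\|\cR\ba^{J+1}\|_\cQ\le8\cdot2^{-J}D/\cos^2\theta .
\end{equation}
For $J=0$ this follows from Lemma \ref{l_sec}--(iii), so let $J\ge1$.

Define $\cA_s:=\cA+\sum_{i\le s}\varepsilon_i\cQ(\cdot-\ba^i)$, and let $\bp^s$ be its unique zero. Put $\cA_0=\cA$ and $\bp^0=\bbstar$. By \eqref{t}, $\bb=\cT_s\by$ is equivalent to $(1-\tau_s)\cQ(\by-\bb)\in\cA_s\bb$. Thus $\cT_s$ is the metric resolvent of $\cA_s/(1-\tau_s)$, and Proposition \ref{p_str} applies with $\mu=\varepsilon_s$. Writing $d_s=\|\ba^s-\bp^s\|_\cQ$, we get
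\begin{equation}\label{contr}
\|\ba^{s+1}-\bp^s\|_\cQ\le\tfrac14d_s\cos\theta .
\end{equation}
Next, $\varepsilon_s\cQ(\ba^s-\bp^s)\in\cA_{s-1}\bp^s$ and $\mathbf0\in\cA_{s-1}\bp^{s-1}$. Monotonicity gives $d_s^2\le\ip{\cQ(\ba^s-\bp^s)}{\ba^s-\bp^{s-1}}$, so $d_s\le\|\ba^s-\bp^{s-1}\|_\cQ/\cos\theta$. Together with \eqref{contr}, this yields
\[
d_1\le D/\cos\theta,\qquad d_{s+1}\le d_s/4,\qquad\|\bp^{s+1}-\bp^s\|_\cQ\le d_s/2 .
\]
Consequently $\|\ba^s-\bp^J\|_\cQ\le\frac53d_s$ for $s\le J$, and $\|\ba^{J+1}-\bp^J\|_\cQ\le4^{-J}D$. The vector $\bw:=\sum_{s\le J}\varepsilon_s(\ba^s-\bp^J)$ therefore satisfies $\|\bw\|_\cQ\le\frac{10}{3}2^{-J}D/\cos\theta$.

Finally, $\mathbf0\in\cA_J\bp^J$ means $\cQ\bw\in\cA\bp^J$, that is, $\cR(\bp^J+\bw)=\bw$. By Lemma \ref{l_sec}--(iii),
\[
\|\cR\ba^{J+1}\|_\cQ\le\|\bw\|_\cQ+\big(\|\bw\|_\cQ+4^{-J}D\big)/\cos\theta ,
\]
which implies \eqref{goal}.
\end{proof}

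\begin{remark}
The theorem also covers the generalized resolvent $\cI-\cM\cR$ of \cite[Section 5]{xue}, when $\cQ$ and $\cS:=\cQ\cM^{-1}$ belong to $\cM^{++}$. Neither needs to be symmetric. Choose $\gamma>0$ with $\gamma\|\cM\cdot\|_\cS^2\le\|\cdot\|_\cQ^2$. By \eqref{coco}, the pairs $(\by-\gamma\cM\cR\by,\gamma\cQ\cR\by)$ form a monotone graph. Its resolvent in the metric $\cS$ is the everywhere defined map $\cI-\gamma\cM\cR$, so the graph is maximal. The exponent obtained is $1-2\theta(\cS)/\pi$.
\end{remark}

\section{Optimality of the rates}

\subsection{A polynomial inequality}
For $\psi\in[0,\pi[$ and $\Lambda\ge0$, define
\[
E_{\psi,\Lambda}:=\Big\{\frac{a}{1+a}:\ \frac1a\in\Lambda+\Sigma_\psi\Big\}=\frac{1}{1+\Lambda}E_{\psi,0},\qquad\nu:=2-\frac{2\psi}{\pi}.
\]
The following is a form of Szeg\H{o}'s inequality \cite{szego}. We include the short proof.

\begin{lemma}\label{l_markov}
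Let $E$ be dense in $E_{\psi,\Lambda}$ and $n\ge1$. There are finitely many $\lambda_l\in E$, and weights $\beta_l\ge0$ with $\sum_l\beta_l=1$, such that every polynomial $P$ of degree at most $n$ satisfies
\[
|P'(0)|\le6(1+\Lambda)(2n)^\nu\sum_l\beta_l|P(\lambda_l)| .
\]
\end{lemma}
\begin{proof}
By scaling, we may take $\Lambda=0$. Let $\|P\|=\sup_E|P|$ and $\tilde P(a)=P(a/(1+a))$. The map $a(z)=-\big(\frac{1-z}{1+z}\big)^\nu$ sends the open unit disk onto the complement of $\overline{\Sigma_\psi}$. The function $1+a(z)$ vanishes only at $z=0$, where it has a simple zero. Hence $z^n\tilde P(a(z))$ is analytic in the disk, continuous on its closure, and bounded by $\|P\|$ on the circle. It follows that $|\tilde P(a(z))|\le|z|^{-n}\|P\|$.

If $|a(z)|=(2n)^{-\nu}$, then $|z|\ge\frac{2n-1}{2n+1}$, so $|z|^{-n}\le3$. Thus $|\tilde P|\le3\|P\|$ on the whole circle $|a|=(2n)^{-\nu}$. Cauchy's estimate gives $|P'(0)|=|\tilde P'(0)|\le3(2n)^\nu\|P\|$.

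By compactness of the unit sphere of the norm $\|\cdot\|$, there are finitely many $\lambda_l\in E$ with $\|P\|\le2\max_l|P(\lambda_l)|$ for all $P$. The Hahn--Banach theorem then gives $P'(0)=\sum_l\gamma_lP(\lambda_l)$ with $\sum_l|\gamma_l|\le6(2n)^\nu$. Take $\beta_l$ proportional to $|\gamma_l|$.
\end{proof}

\subsection{Lower bounds}
A \emph{mode} with eigenvalue $\lambda$ is an instance on some $\CC^p$, viewed as a real space, in which $\cT$ and $\cQ$ are complex-linear and $\cR\bee=\lambda\bee$ for some $\bee$ with $\|\bee\|_\cQ=1$. For minimization problems, we also require $h$ to be a nonnegative Hermitian form satisfying \eqref{H}. In both cases $\bbstar=\mathbf0$ is a solution.

\begin{lemma}[From modes to lower bounds]\label{l_mode}
Suppose that there is a mode for every $\lambda$ in a dense subset of $E_{\psi,\Lambda}$. For each $N\ge1$, there are a finite direct sum of these modes and a point $\bb^0$ with $\|\bb^0\|_\cQ=1$, such that every $\bb\in\bb^0+\spn\{\cR\bb^0,\dots,\cR^N\bb^0\}$ satisfies
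\[
\|\cR\bb\|_\cQ\ge\frac{1}{6(1+\Lambda)(4N)^\nu}.
\]
For minimization modes with a common $\kappa$, the same holds with the conclusion
\[
h(\bb)\ge\frac{\kappa}{12(1+\Lambda)(6N)^\nu}.
\]
In particular, these bounds apply to the output of every extrapolation method.
\end{lemma}
\begin{proof}
Take $\lambda_l,\beta_l$ from Lemma \ref{l_markov} with $n=N+1$, and let $\bb^0=\bigoplus_l\sqrt{\beta_l}\,\bee_l$. Then $\bb=p(\cR)\bb^0$ for a polynomial $p$ of degree at most $N$ with $p(0)=1$. Hence $\|\cR\bb\|_\cQ\ge\sum_l\beta_l|\lambda_lp(\lambda_l)|$ by Jensen's inequality. Apply Lemma \ref{l_markov} to $P(\lambda)=\lambda p(\lambda)$.

For the second bound, take $n=2N+1$. With $\bb=\by=\bee_l$, \eqref{H} gives
\[
\kappa|\lambda_l|^2\le(1-|1-\lambda_l|^2)\,h(\bee_l)\le2|\lambda_l|\,h(\bee_l).
\]
So $h(p(\cR)\bb^0)\ge\frac\kappa2\sum_l\beta_l|\lambda_lp(\lambda_l)^2|$. Apply Lemma \ref{l_markov} to $P(\lambda)=\lambda p(\lambda)^2$.

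The last claim follows from Definition \ref{d_ext} by induction, since $\cR$ is linear.
\end{proof}

\begin{theorem}[Optimality]\label{t_low}
Let $\theta\in[0,\pi/2[$ and $N\ge1$. Consider any deterministic method, defined in every dimension, that accesses the problem only through $N$ evaluations of $\cT$ and returns a point $\bb$. Each statement below holds for some instance with $\cQ+\cQ^\top=2\cI$, $\theta(\cQ)\le\theta$, and a solution $\bbstar$ at distance $1$ from $\bb^0=\mathbf0$.

{\rm(i) [Residual]} $\cA$ is affine and monotone, and $\|\cR\bb\|_\cQ\ge\frac1{24}N^{-(1-2\theta/\pi)}$.

{\rm(ii) [Objective value]} $\cA=\partial h$ for a convex quadratic $h$, and $h(\bb)-h(\bbstar)\ge\frac1{432}N^{-(2-2\theta/\pi)}$.
\end{theorem}
\begin{proof}
On $\CC$, let $\cQ$ and $\cA$ be the multiplications by $q=1-\ii\tan\phi$ and by $qa$, where $|\phi|\le\theta$. Then $\cQ$ has symmetric part $\cI$ and angle $|\phi|$, and $\cR$ is the multiplication by $a/(1+a)$.

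If $a\in\Sigma_{\pi/2+\theta}$, choose $\phi=\pm\theta$ with the sign of $\arg a$. Then $\re(qa)\ge0$, so $\cA$ is monotone. If $a\in\Sigma_\theta$, choose $\phi=\arg a$. Then $qa>0$, so $\cA$ is the gradient of $\frac12qa|\cdot|^2$. Lemma \ref{l_mode}, with $\Lambda=0$ and $\psi=\pi/2+\theta$ or $\psi=\theta$, gives (i) and (ii) for extrapolation methods.

For a general method we use the resisting-oracle argument of \cite{ny}. Translate the instance just built, which lives on some $\R^d$, so that $\bb^0=\mathbf0$. Its Krylov spaces $\{\mathbf0\}=K_0\subset K_1\subset\dots\subset K_N$ satisfy $\cR(K_{k-1})\subset K_k$, and the lower bound holds on all of $K_N$. For a linear isometry $\cU:\R^d\to\R^{d+N+1}$, consider the operator $\cU\cA\cU^\top$ (or the function $h\circ\cU^\top$) and the metric $\cI+\cU(\cQ-\cI)\cU^\top$. This instance is admissible, and its residual map is $\cU\cR\cU^\top$.

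We construct $\cU$ while the method runs. After the query $\by^k$, define $\cU$ on $K_k\cap K_{k-1}^\perp$, with image orthogonal to $\cU K_{k-1}$ and to $\by^1,\dots,\by^k$. After the output $\bb$, define $\cU$ on $K_N^\perp$, with image orthogonal to $\cU K_N$, to all queries and to $\bb$. The dimension $d+N+1$ leaves room for these choices. Then $\cU^\top\by^k\in K_{k-1}$, so each answer depends only on the part of $\cU$ already defined. Moreover $\cU^\top\bb\in K_N$, and the bounds follow.
\end{proof}

\begin{remark}\label{r_div}
If $\theta>0$, some of the monotone modes above have $\re\lambda<0$. Then $|1-\gamma\lambda|>1$ for all $\gamma>0$, so the iteration of $\cI-\gamma\cR$ diverges.
\end{remark}

\begin{remark}\label{r_corr}
Suppose that a method may also multiply by $\cP^{-1}\cQ$. By \eqref{coco} and Lemma \ref{l_sec}--(i), the map $\cP^{-1}\cQ\cR$ is $\cos^2\theta$--cocoercive in the symmetric metric $\cP$. Halpern's iteration then gives a residual of $\cO(1/N)$ \cite{lieder}. Without this matrix correction, Theorems \ref{t_res} and \ref{t_low} show that the exponent drops from $1$ by exactly $2\theta/\pi$.
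\end{remark}

\section{Applications to multi-block splitting algorithms}
Let $m\ge3$. Let $f_1,\dots,f_m$ be proper, lower semi-continuous and convex, let $\bA_1,\dots,\bA_m$ be matrices with a common target space, and let $\bc$ belong to that space. Given $\by_0$ and $\by_2,\dots,\by_m$, a \emph{sweep} computes, for $i=1,\dots,m$:
\begin{equation}\label{sweep}
\bx_i\in\Argmin_\bx\ f_i(\bx)+\frac12\Big\|\sum_{j<i}\bw_j+\bA_i\bx+\sum_{j>i}\by_j-\bc-\by_0\Big\|^2,\qquad\bw_i:=\bA_i\bx_i .
\end{equation}
We assume that these subproblems always have minimizers. The vectors $\bw_i$ are then unique, and the optimality conditions are
\begin{equation}\label{opt}
\bA_i^\top\bs_i\in\partial f_i(\bx_i),\qquad\bs_i:=\by_0+\bc-\sum_{j\le i}\bw_j-\sum_{j>i}\by_j .
\end{equation}
For $\bv=(\bv_2,\dots,\bv_m)$, define $(\cL\bv)_i:=\sum_{j=2}^i\bv_j$ and $\sigma\bv:=\sum_{j=2}^m\bv_j$. In this section,
\[
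\theta:=\frac\pi2-\frac\pi m,\qquad\text{so that}\qquad\delta=\frac2m,\quad\cos\theta\ge\frac2m .
\]

\begin{lemma}\label{l_aux} The following hold.

{\rm(i)} $\|\bv\|_\cL^2=\frac12\|\bv\|^2+\frac12\|\sigma\bv\|^2\le\frac m2\|\bv\|^2$, and $\theta(\cL)\le\theta$.

{\rm(ii)} If $0<\psi<\pi$, $\Lambda>0$ and $\zeta\in\Lambda+\Sigma_\psi$, then $|\zeta|\ge\Lambda\sin\psi$ and $|\zeta|(\psi-|\arg\zeta|)\ge\Lambda\sin\psi$.

{\rm(iii)} If $\bs,\bw\in\CC^p$ and $\bw^*\bs>0$, then some nonnegative Hermitian form $f$ has $\nabla f(\bw)=\bs$.
\end{lemma}
\begin{proof}
(i) Put $\bp_1=\mathbf0$ and $\bp_i=(\cL\bv)_i$ for $i\ge2$, and read indices modulo $m$. Then $\ip{\cL\bv}{\bv}=\sum_{i=1}^m\ip{\bp_i}{\bp_i-\bp_{i-1}}$. Its real part is $\frac12\sum_i\|\bp_i-\bp_{i-1}\|^2$, which gives the identity. The inequality follows from $\|\sigma\bv\|^2\le(m-1)\|\bv\|^2$. By the discrete Fourier transform, $\ip{\cL\bv}{\bv}$ is a nonnegative combination of the numbers $1-e^{2\pi\ii l/m}$, all of which lie in $\overline{\Sigma_\theta}$.

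(ii) We may assume $\im\zeta\ge0$. Then $\zeta$ and $\zeta-\Lambda$ have arguments in $[0,\psi]$. Hence $|\zeta|\sin(\psi-\arg\zeta)=\im(e^{\ii\psi}\bar\zeta)\ge\Lambda\sin\psi$, and both claims follow.

(iii) Take $f(\bx)=|\bs^*\bx|^2/(2\bw^*\bs)$.
\end{proof}

\subsection{The block Gauss--Seidel algorithm}
Consider
\begin{equation}\label{ls}
\min_\bx\ F(\bx):=\frac12\Big\|\sum_{i=1}^m\bA_i\bx_i-\bc\Big\|^2+\sum_{i=1}^mf_i(\bx_i).
\end{equation}
Cyclic block minimization is the map $\cT:(\by_2,\dots,\by_m)\mapsto(\bw_2,\dots,\bw_m)$ given by \eqref{sweep} with $\by_0=\mathbf0$. It includes backfitting and, by duality, Dykstra's algorithm. The associated objective is
\[
h(\bb):=\inf\{F(\bx):\bA_i\bx_i=\bb_i,\ 2\le i\le m\}.
\]
After a sweep, one more update of $\bx_1$ produces a point at which $F$ equals $h(\cT\by)$.

\begin{theorem}[Extrapolated Gauss--Seidel]\label{t_gs}
Let $m\ge3$, let $\bx^\star$ minimize $F$, and let $\bbstar=(\bA_i\bx_i^\star)_{i\ge2}$.

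{\rm(i) [Upper bound]} The scheme \eqref{s1} with $\delta=2/m$ and $\kappa=1/m$ satisfies
\[
h(\bb^N)-\min F\le\frac{3\pi m^3}{8}\cdot\frac{\|\bb^0-\bbstar\|_\cL^2}{N^{1+2/m}} .
\]

{\rm(ii) [Lower bound]} There is $\eta_m>0$ with the following property. For every $N$, some instance with $\bA_i=\cI$, convex quadratic $f_i$ and $\|\bb^0-\bbstar\|_\cL=1$ has $h(\bb)-\min F\ge\eta_mN^{-1-2/m}$ for the output $\bb$ of every extrapolation method.
\end{theorem}
\begin{proof}
(i) Write $h(\bb)=\varphi(\sigma\bb)+\sum_{i\ge2}\varphi_i(\bb_i)$, where
\[
\varphi(\bu)=\min_\bx f_1(\bx)+\tfrac12\|\bA_1\bx+\bu-\bc\|^2,\qquad\varphi_i(\bu)=\inf\{f_i(\bx):\bA_i\bx=\bu\}.
\]
Let $\bw=\cT\by$, $\bv=\by-\bw$ and $\bp=\bw_1+\sigma\by-\bc$. Keeping $\bx_1$ fixed gives
\[
\varphi(\bu)\le\varphi(\sigma\by)+\ip{\bp}{\bu-\sigma\by}+\tfrac12\|\bu-\sigma\by\|^2\qquad\text{for all }\bu .
\]
Since $\varphi$ is convex, it follows that $\bp=\nabla\varphi(\sigma\by)$, and hence
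\[
\varphi(\sigma\bb)\ge\varphi(\sigma\bw)+\ip{\bp}{\sigma\bb-\sigma\bw}-\tfrac12\|\sigma\bv\|^2 .
\]
By \eqref{opt}, $\bs_i=(\cL\bv)_i-\bp$ is a subgradient of $\varphi_i$ at $\bw_i$. Adding these subgradient inequalities and using Lemma \ref{l_aux}--(i), we obtain
\[
h(\bb)\ge h(\bw)+\ip{\cL\bv}{\bb-\bw}-\tfrac12\|\sigma\bv\|^2=h(\bw)+\ip{\cL\bv}{\bb-\by}+\tfrac12\|\bv\|^2 .
\]
So \eqref{H} holds with $\cQ=\cL$ and $\kappa=1/m$. Apply Theorem \ref{t_obj}.

(ii) By Lemma \ref{l_mode}, it suffices to construct modes for $E_{\theta,\Lambda}$, with $\Lambda$ large and depending only on $m$. We use geometric eigenvectors, like those of the example in \cite{sunye}. Let $\bc=\mathbf0$ and $1/a\in\Lambda+\Sigma_\theta$. By Lemma \ref{l_aux}--(ii),
\[
|a|\le1/(\Lambda\sin\theta),\qquad|\arg a|\le\theta-|a|\Lambda\sin\theta .
\]
Let $q_\pm=e^{\pm2\pi\ii/m}(1+a)^{-1/m}$. For the scalars $w_j=q_\pm^j$ and $y_j=(1+a)w_j=q_\pm^{j-m}$, the formula for $\bs_i$ in \eqref{opt} gives
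\[
s_i=-\sum_{l=0}^{m-1}q_\pm^{i-l}=t_\pm w_i,\qquad t_\pm:=\frac{a}{1-q_\pm^{-1}},\qquad\arg t_\pm=\arg a\mp\theta+\cO(|a|).
\]
For large $\Lambda$, these two arguments have opposite signs and differ by less than $\pi$. Hence $\gamma_+^2t_++\gamma_-^2t_->0$ for some $\gamma_\pm>0$.

Now take $\bw_j=(\gamma_+q_+^j,\gamma_-q_-^j)\in\CC^2$ and $\by_j=(1+a)\bw_j$. Since $|q_+|=|q_-|$, we have $\bw_i^*\bs_i>0$ for every $i$. Lemma \ref{l_aux}--(iii) provides $f_i$ for which \eqref{opt} holds. Thus $\cT\by=\by/(1+a)$, and this is a mode with eigenvalue $a/(1+a)$.
\end{proof}

\subsection{The direct extension of ADMM}
Consider
\begin{equation}\label{lc}
\min_\bx\ \sum_{i=1}^mf_i(\bx_i),\qquad\text{s.t.}\ \ \sum_{i=1}^m\bA_i\bx_i=\bc .
\end{equation}
We normalize the penalty parameter to $1$ by scaling the $f_i$. Write $\by=(\by_0,\by')$, where $\by_0$ is the multiplier and $\by'=(\by_2,\dots,\by_m)$. One iteration of the direct extension of ADMM is the sweep \eqref{sweep} followed by the multiplier update:
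\[
\cT\by:=\bb=(\bb_0,\bb'),\qquad\bb_0:=\by_0-\Big(\sum_{i=1}^m\bw_i-\bc\Big),\qquad\bb':=(\bw_2,\dots,\bw_m).
\]
With $\bv=\cR\by$, we have
\begin{equation}\label{kkt}
\sum_{i=1}^m\bA_i\bx_i-\bc=\bv_0,\qquad\bs_i=\bb_0-\sum_{j>i}\bv_j .
\end{equation}
In view of \eqref{opt}, the vector $\bv$ therefore measures the violation of the KKT conditions at $(\bx,\bb_0)$. Each KKT point $(\bx^\star,\bb_0^\star)$ gives a fixed point $\bbstar=(\bb_0^\star,\bA_2\bx_2^\star,\dots,\bA_m\bx_m^\star)$. We use the metric $\cS:=\operatorname{diag}(\cI,\cL)$, which satisfies $\theta(\cS)\le\theta$.

Monotonicity alone leads to the exponent $\delta=2/m$. Convexity of the $f_i$ permits the larger order $\alpha:=\frac12+\frac1m$. For $N\ge36$, put $r:=1-5\ln N/N\ge1/2$, and iterate for $k=1,\dots,N$:
\begin{equation}\label{s4}
\by^k:=\bb^0-\frac1{30}\sum_{j=1}^{k-1}\omega_{k-j}^{(\alpha)}\,r^{k-j}\,\bv^j,\qquad\bb^k:=\cT\by^k,\qquad\bv^k:=\by^k-\bb^k .
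\end{equation}

\begin{theorem}[Extrapolated multi-block ADMM]\label{t_admm}
Let $m\ge3$, and let $\bbstar$ be the fixed point given by a KKT point of \eqref{lc}.

{\rm(i) [Upper bound]} There is an absolute constant $C$ such that, for $N\ge36$, the scheme \eqref{s4} satisfies
\[
\|\bv^N\|_\cS\le Cm^2\Big(\frac{\ln N}{N}\Big)^{\frac12+\frac1m}\|\bb^0-\bbstar\|_\cS .
\]

{\rm(ii) [Lower bound]} There is $\eta_m>0$ with the following property. For every $N$, some instance with $\bA_i=\cI$, convex quadratic $f_i$ and $\|\bb^0-\bbstar\|_\cS=1$ has $\|\cR\bb\|_\cS\ge\eta_mN^{-1/2-1/m}$ for the output $\bb$ of every extrapolation method.
\end{theorem}
\begin{proof}
(i) Below, $C$ denotes absolute constants. Put $\varepsilon=1-r$, $\rho=\sqrt r$, and
\[
G(z):=\frac{29}{30}+\frac1{30}(1-z)^{-\alpha}=\sum_{j\ge0}g_jz^j,\qquad M(z):=G(z)^{-(1-\alpha)/\alpha}.
\]
Then $g_0=1$, $0<g_j\le1$, and $\bb^k=\bb^0-\sum_{j=0}^{k-1}g_jr^j\bv^{k-j}$. We show that the scheme approaches an equilibrium whose residual is small.

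\emph{Step 1: the equilibrium.} Suppose that $\bs_i=\bb_0-\sum_{j>i}\bv_j$, and that $\tilde\bw_1,\dots,\tilde\bw_m$ have sum $\tilde\bv_0$. Put $\tilde\bb'=(\tilde\bw_2,\dots,\tilde\bw_m)$. Exchanging the order of summation gives
\begin{equation}\label{bil}
\sum_{i=1}^m\ip{\bs_i}{\tilde\bw_i}=\ip{\bb_0-\sigma\bv'}{\tilde\bv_0}+\ip{\cL\bv'}{\tilde\bb'}.
\end{equation}
Apply this to the differences, denoted by $\Delta$, between two sweeps. The left side is nonnegative by \eqref{opt}. Since $\|\sigma\bv'\|\le\sqrt2\|\bv'\|_\cL$, we get $\ip{\cS\Delta\bv}{\Delta\bb}\ge\ip{\sigma\Delta\bv'}{\Delta\bv_0}\ge-2^{-1/2}\|\Delta\bv\|_\cS^2$. That is,
\begin{equation}\label{coco2}
\ip{\cS\Delta\bv}{\Delta\by}\ge(1-2^{-1/2})\|\Delta\bv\|_\cS^2 .
\end{equation}
As $G(r)\ge1$, the map $\by\mapsto\cS(\by-\bb^0)+(G(r)-1)\cS\cR\by$ is therefore continuous and strongly monotone. Let $\bar\by$ be its zero, and mark all quantities of the sweep at $\bar\by$ with a bar. Then $\bar\bb=\bb^0-G(r)\bar\bv$. Applying \eqref{coco2} to $\bar\by$ and $\bbstar$ gives $(G(r)-2^{-1/2})\|\bar\bv\|_\cS^2\le\ip{\cS\bar\bv}{\bb^0-\bbstar}$. Since $G(r)-2^{-1/2}\ge G(r)/4\ge\varepsilon^{-\alpha}/120$, we obtain
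\begin{equation}\label{vbar}
\|\bar\bv\|_\cS\le Cm\,\varepsilon^\alpha\|\bb^0-\bbstar\|_\cS .
\end{equation}

\emph{Step 2: convexity.} The function $s\mapsto M(1-s)$ is the composition of the Bernstein functions $s^\alpha$, $30s/(29s+1)$ and $s^{(1-\alpha)/\alpha}$. It is therefore a Bernstein function \cite[Chapter 3]{ssv}: it is nonnegative on $]0,\infty[$, and its derivative of order $j\ge1$ has the sign of $(-1)^{j-1}$. Hence
\[
M(z)=1-\sum_{j\ge1}\mu_jz^j,\qquad\mu_j\ge0,\qquad\sum_j\mu_j\le1 .
\]
Let $D_k:=\sum_i\big(f_i(\bx_i^k)-f_i(\bar\bx_i)-\ip{\bar\bs_i}{\bw_i^k-\bar\bw_i}\big)\ge0$. Combine the subgradient inequalities at $\bx^k$, with weight $\mu_jr^j$ on the point $\bx^{k-j}$ and the remaining weight on $\bar\bx$. This gives
\begin{equation}\label{zf}
\sum_{i=1}^m\Big\langle\bs_i^k-\bar\bs_i\,\Big|\,\bw_i^k-\bar\bw_i-\sum_{j=1}^{k-1}\mu_jr^j(\bw_i^{k-j}-\bar\bw_i)\Big\rangle\ge D_k-\sum_{j=1}^{k-1}\mu_jr^jD_{k-j}.
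\end{equation}
Multiply by $r^{-k}$ and sum over $k\le N$. The resulting right side is at least $(1-\sum_j\mu_j)\sum_kr^{-k}D_k\ge0$.

To rewrite the left side, let $(H*\bV)^k:=\sum_{j=0}^{k-1}H_j\rho^j\bV^{k-j}$ for a function $H(z)=\sum_jH_jz^j$ analytic in the unit disk. This operation multiplies $\hat\bV(z)$ by $H(\rho z)$. For $1\le k\le N$, set
\[
\bV^k:=\rho^{-k}(\bv^k-\bar\bv),\quad\bB^k:=\rho^{-k}(\bb^k-\bar\bb),\quad\bE^k:=\rho^{-k}\sum_{j\ge k}g_jr^j\,\bar\bv,\quad\bZ^k:=(M*\bV_0)^k ,
\]
and extend these four sequences by zero. For $k\le N$ we have $\bB=\bE-G*\bV$ and $\bV_0=M^{-1}*\bZ$, where $M^{-1}=1/M$. By \eqref{bil}, the weighted sum of the left sides of \eqref{zf} equals $\ip{\bB_0-\sigma\bV'}{\bZ}+\ip{\cL\bV'}{M*\bB'}$, with inner products now taken in $\ell^2$. Therefore
\begin{equation}\label{energy}
\ip{(G/M)*\bZ}{\bZ}+\ip{\cL\bV'}{(MG)*\bV'}+\ip{\sigma\bV'}{\bZ}\le\ip{\bE_0}{\bZ}+\ip{\cL\bV'}{M*\bE'} .
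\end{equation}
Each inner product has a factor that vanishes for $k>N$, so no boundary term arises.

\emph{Step 3: positivity.} Evaluate $G$ and $M$ at $\rho z$ with $|z|=1$, and put $\chi=\alpha\pi/2\le5\pi/12$. Then $G\in\frac{29}{30}+\Sigma_\chi$. With $t:=1-|\arg G|/\chi$, Lemma \ref{l_aux}--(ii) gives
\[
t|G|\ge\frac{29}{30}\cdot\frac{\sin\chi}{\chi}>0.71>2^{-1/2}.
\]
Since $2\alpha-1=\delta$, we have $G/M=G^{1/\alpha}$ and $MG=G^{\delta/\alpha}$. Hence
\[
|\arg(G/M)|=(1-t)\pi/2,\qquad|\arg(MG)|=(1-t)\delta\pi/2 .
\]
Apply Lemma \ref{l_sec}--(ii) to the metric $\cI$, with angle $0$, and to the metric $\cL$, with angle $\theta$. By Parseval's identity, the left side of \eqref{energy} is at least
\[
\oint\Big[t|G|\Big(\frac{\|\hat\bZ\|^2}{|M|}+|M|\,\|\hat\bV'\|_\cL^2\Big)-\sqrt2\,\|\hat\bV'\|_\cL\|\hat\bZ\|\Big]
\ge(0.71-2^{-1/2})\oint\Big(\frac{\|\hat\bZ\|^2}{|M|}+|M|\,\|\hat\bV'\|_\cL^2\Big).
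\]

\emph{Step 4: conclusion.} The expansion of $M$ and the bound $G(\rho)\le(1-\rho)^{-\alpha}$ give
\[
2\ge|M(\rho z)|\ge M(\rho)\ge(1-\rho)^{1-\alpha}\ge\sqrt{\varepsilon/2}.
\]
So \eqref{energy}, Step 3 and Lemma \ref{l_sec}--(i) yield $\|\bZ\|+\|\bV'\|_\cL\le Cm\,\varepsilon^{-1/2}\|\bE\|_\cS$ in $\ell^2$. Also $\|\bV_0\|\le\sqrt{2/\varepsilon}\,\|\bZ\|$. Since $\|\bE^k\|_\cS\le\rho^k\|\bar\bv\|_\cS/\varepsilon$, we have $\|\bE\|_\cS\le\varepsilon^{-3/2}\|\bar\bv\|_\cS$. Altogether,
\[
\|\bv^N-\bar\bv\|_\cS\le\rho^N\|\bV\|_\cS\le Cm\,\rho^N\varepsilon^{-5/2}\|\bar\bv\|_\cS\le Cm\|\bar\bv\|_\cS ,
\]
because $\rho^N\le e^{-\varepsilon N/2}=N^{-5/2}\le\varepsilon^{5/2}$. Together with \eqref{vbar}, this proves (i).

(ii) Let $\psi=(\pi+\theta)/2$, so that $\nu=\frac12+\frac1m$. By Lemma \ref{l_mode} and complex conjugation, it suffices to construct a mode for each $a$ with $1/a\in\Lambda+\Sigma_\psi$ and $\arg a>0$, where $\Lambda$ is large and depends only on $m$. By Lemma \ref{l_aux}--(ii), $|a|\le1/(\Lambda\sin\psi)$ and $\arg a\le\psi-|a|\Lambda\sin\psi$.

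Let $\bc=\mathbf0$. We look for $\bb_0,\bw_1,\dots,\bw_m\in\CC^{m+2}$ such that
\begin{equation}\label{eig}
\sum_j\bw_j=a\bb_0,\qquad\bw_i^*\bs_i>0\quad(1\le i\le m),\qquad\text{where }\ \bs_i:=\bb_0-a\sum_{j>i}\bw_j .
\end{equation}
By \eqref{kkt} and Lemma \ref{l_aux}--(iii), suitable $f_i$ then make $\cT$ send $(1+a)\bb$ to $\bb=(\bb_0,\bw_2,\dots,\bw_m)$, as required. We specify these vectors one coordinate at a time. Each coordinate will satisfy the linear relation in \eqref{eig}.

For the first two coordinates, take $\zeta=e^{\pm2\pi\ii/m}$ and
\[
b_0=\frac{a}{1-\bar\zeta}=\frac a2(1\mp\ii\tan\theta),\qquad w_1=\zeta+ab_0,\qquad w_j=\zeta^j\quad(j\ge2).
\]
Then $s_i=b_0\zeta^i$, so $\bar w_is_i=b_0+\cO(|a|^3)$. Given $\phi\in[-\theta,\theta]$, we can scale these two coordinates so that their total contribution to $\bw_i^*\bs_i$ is
\[
t_i=\tfrac a2(1+\ii\tan\phi)+\cO(|a|^3).
\]
Choose $\phi=\max\{-\theta,\pi/6-\arg a\}$, which is allowed since $\theta\ge\pi/6$. Then
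\[
\arg a+\phi\ge\pi/6,\qquad2\arg a+\phi\le\max\{\pi-2|a|\Lambda\sin\psi,\ 11\pi/12\}.
\]
For large $\Lambda$, it follows that $0<\arg t_i<\pi-\arg a$. So the positive real axis lies inside the cone generated by $t_i$ and $\bar a$. Thus $t_i+\gamma_i^2\bar a>0$ for some $\gamma_i>0$.

Finally, for coordinate $i+2$, take $b_0=\gamma_i$, $w_i=a\gamma_i$, and $w_j=0$ for $j\ne i$. This adds $\gamma_i^2\bar a$ to $\bw_i^*\bs_i$ and nothing to the other products. Hence \eqref{eig} holds.
\end{proof}

\section{Conclusions}
For a positive definite metric, evaluations of the metric resolvent suffice to drive the residual of any solvable monotone inclusion to zero, with no symmetry and no correction matrix. An angle $\theta$ lowers the optimal exponent by exactly $2\theta/\pi$, both for the residual and for the objective value. Fractional summation also gives the optimal exponents for scalar extrapolation of the Gauss--Seidel and ADMM sweeps. We do not know whether the logarithm in Theorem \ref{t_admm} is necessary. The schemes store all past residuals, and we have not addressed how to reduce this storage or how to adapt to an unknown angle.

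\end{document}
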